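# Evaluation Complexity of Variational Inclusions Involving (A, η)-Accretive Mappings with Unknown η in Finite-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—The kernel η defines an (A, η)-accretive mapping, yet the usual resolvent iterations never evaluate it. We ask what this omission costs. Consider a solvable inclusion $0\in T(x)+M(x)$ in an $n$-dimensional space, where $A$ and $T$ are Lipschitz, $A$ is strongly η-accretive, $M$ is (A, η)-accretive and $T+M$ is η-accretive. Put $L=\log_2(1/\varepsilon)$. For fixed $n$, given the constants of the problem and a bound for a solution, we construct a randomized algorithm that does not use η and reaches residual $\varepsilon$ after an expected $O((L\log L)^{2n})$ evaluations of $A$, $T$ and one resolvent with a small fixed parameter. Conversely, every randomized algorithm that is not given η needs $\lfloor L/(8n)\rfloor^n$ evaluations when $L\ge C_\delta n^3$, even if η is continuous and within relative distance $\delta$ of $x-y$. If η and the resolvent are given in advance, $O(L)$ evaluations suffice for fixed $n$. Only evaluations are counted.

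**Keywords**—(A, η)-accretive mapping, Resolvent operator, Variational inclusion, Randomized algorithm, Oracle complexity.

## 1. INTRODUCTION

To carry the resolvent method beyond monotone operators, Huang and Fang [1], Fang and Huang [2] and Verma [3] introduced maximal η-monotone, $H$-accretive and $A$-monotone mappings, respectively. Lan, Cho and Verma [4] unified these classes as (A, η)-accretive mappings. They proved a Lipschitz estimate for the resolvent and solved variational inclusions by an iteration that converges when the constants make a certain mapping contractive. In finite dimensions, much more is known for the classical classes. Convex problems and Euclidean contractions [5,6], contractions in $\ell_\infty$ and $\ell_p$ [7,8], and inclusions satisfying Minty's condition [9] can be solved to accuracy $\varepsilon$ with a number of evaluations logarithmic in $1/\varepsilon$. For general Lipschitz fixed point problems, deterministic methods need a power of $1/\varepsilon$ [10].

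The kernel η occurs in the hypotheses of [4], but not in the inclusion, the resolvent or the iteration. It only has to exist. This suggests a question which seems not to have been considered: *how many evaluations does such an inclusion require when η is merely known to exist, and would it help to know η?*

We answer it for inclusions $0\in T(x)+M(x)$ in dimension $n$ whose right-hand side is η-accretive, under Assumption 2.1 below. Without η, the randomized complexity in fixed dimension lies between constant multiples of $L^n$ and $(L\log L)^{2n}$, where $L=\log_2(1/\varepsilon)$ (Theorems 3.1 and 5.1). The upper bound holds however far η is from $x-y$, and the lower bound however close it is. With η and the resolvent given, $O(L)$ evaluations suffice (Theorem 5.2). For equations, knowing η changes the dependence on the dimension from exponential to polynomial. We do not determine the exact exponent between $n$ and $2n$.

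## 2. PRELIMINARIES

Let $X$ be $\mathbb R^n$ with a smooth norm $\|\cdot\|$, and let $q>1$. We identify $X^*$ with $\mathbb R^n$ through the Euclidean inner product. The duality mapping $J_q$ is determined by $\langle x,J_qx\rangle=\|x\|^q$ and $\|J_qx\|_*=\|x\|^{q-1}$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $B(x,a)$ for a closed Euclidean ball. Throughout, $0<\varepsilon\le1/4$ and $L=\log_2(1/\varepsilon)$.

**DEFINITION 2.1.** (See [4].) *Let $\eta:X\times X\to X$ satisfy $\|\eta(x,y)\|\le\tau\|x-y\|$. Suppose that $M:X\to2^X$ satisfies*
$$\langle u-v,J_q\eta(x,y)\rangle\ge c\|x-y\|^q,\qquad u\in M(x),\ v\in M(y).$$
*Then $M$ is called η-accretive if $c=0$, $r$-strongly η-accretive if $c=r>0$, and $m$-relaxed η-accretive if $c=-m\le0$. In the last case it is called (A, η)-accretive, for a given $A:X\to X$, if $A+\rho M$ is onto for every $\rho>0$.*

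**LEMMA 2.1.** (See [4, Theorem 3.3].) *If $A$ is $r$-strongly η-accretive, $M$ is (A, η)-accretive with constant $m$, $\rho>0$ and $\rho m<r$, then $R=(A+\rho M)^{-1}$ is single-valued and $\tau^{q-1}/(r-\rho m)$-Lipschitz.*

We study the inclusion
$$0\in T(x)+M(x).\tag{2.1}$$

**ASSUMPTION 2.1.** *The mappings $\eta,A,M$ and the number $\rho$ are as in Lemma 2.1. Moreover:*

(i) *$A$ is $\sigma$-Lipschitz, $T:X\to X$ is $\beta$-Lipschitz, and $\rho\beta\tau^{q-1}<r$;*

(ii) *$T+M$ is η-accretive;*

(iii) *(2.1) has a solution $x^*$ with $|A(x^*)-\rho T(x^*)|\le D$, where $D>0$.*

The *data* are $n$, the norm, and the constants $q,\tau,r,m,\sigma,\beta,\rho,D$. Condition (ii) holds, for example, when $T$ is $m$-strongly η-accretive. Put
$$G(z)=z-A(Rz)+\rho T(Rz).\tag{2.2}$$
Then $G(z)\in\rho(T+M)(Rz)$, and $G$ vanishes at $z^*=A(x^*)-\rho T(x^*)$. Our task is to find $z$ with $|G(z)|\le\varepsilon$. The point $x=Rz$ then solves (2.1) with an error of at most $\varepsilon/\rho$.

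**REMARK 2.1.** Problem (4.1) of [4] has the form (2.1), and Algorithm 4.1 of [4] without errors is $z_{i+1}=z_i-\alpha_iG(z_i)$. One evaluation of $G$ therefore costs the same as one step of that algorithm. Condition (ii) replaces the cocoercivity hypotheses and the contraction condition (4.6) of [4]. We do not claim that those hypotheses imply it.

By an *algorithm* we mean a measurable, possibly randomized, rule that chooses each evaluation point, and finally the output, from the exact values received so far. Computation between evaluations is free.

**DEFINITION 2.2.** *Let $K\ge1$. A $K$-kernel is any mapping $\xi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, continuous or not, such that*
$$\langle x-y,\xi(x,y)\rangle\ge|x-y|^2,\qquad|\xi(x,y)|\le K|x-y|.$$
*We denote by $\mathcal M(\xi)$ the set of continuous $F:\mathbb R^n\to\mathbb R^n$ with $\langle F(x)-F(y),\xi(x,y)\rangle\ge0$ for all $x,y$. The union of these sets over all $K$-kernels is $\mathcal M_K$. We put $\kappa=K+1$.*

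If $F\in\mathcal M(\xi)$, $p,u\in\mathbb R^n$ and $a,b>0$, then $x\mapsto(F(p+ax)-u)/b$ belongs to $\mathcal M_K$, with kernel $\xi(p+ax,p+ay)/a$.

**LEMMA 2.2.** *Let $F\in\mathcal M_K$ and $t>0$. Then $I+tF$ is a bijection of $\mathbb R^n$, and*
$$\max\{|x-y|,\ t|F(x)-F(y)|\}\le\kappa\,|x+tF(x)-y-tF(y)|.\tag{2.3}$$

**PROOF.** Let $w=x+tF(x)-y-tF(y)$. Pairing $w$ with $\xi(x,y)$ gives $|x-y|\le K|w|$, and (2.3) follows from the triangle inequality. The range of $I+tF$ is closed by (2.3) and open by invariance of domain. ∎

**LEMMA 2.3.** *Under Assumption 2.1, $G$ is Lipschitz and belongs to $\mathcal M(\xi)$ for some $K$-kernel $\xi$. The number $K$ and a Lipschitz constant of $G$ depend only on the data. The kernel $\xi$ depends only on the data, η and $R$.*

**PROOF.** The mapping $A_1=A-\rho T$ is $r_1$-strongly η-accretive, with $r_1=r-\rho\beta\tau^{q-1}>0$. It has a Euclidean Lipschitz constant $\sigma_1$ determined by the data. Since $G=I-A_1R$, Lemma 2.1 shows that $G$ is Lipschitz. For $x=Rz$ and $x'=Rz'$ we have
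$$z-z'=\big(A_1(x)-A_1(x')\big)+\big(G(z)-G(z')\big).$$

If $\sigma_1|x-x'|\le|z-z'|$, this gives $\langle G(z)-G(z'),z-z'\rangle\ge0$, and we set $\xi(z,z')=z-z'$.

Otherwise, let $j=J_q\eta(x,x')$. Condition (ii) gives $\langle G(z)-G(z'),j\rangle\ge0$. Hence
$$\langle z-z',j\rangle\ge r_1\|x-x'\|^q\ge r_1\tau^{1-q}\|x-x'\|\,\|j\|_*\ge c\,|z-z'|\,|j|,$$
where $c>0$ depends only on the data. The left side is positive because $x\ne x'$. Set $\xi(z,z')=|z-z'|^2j/\langle z-z',j\rangle$ and $K=\max\{1,1/c\}$. ∎

## 3. (A, η)-ACCRETIVE MAPPINGS WITH HIDDEN KERNELS

In this section the norm is Euclidean, $q=2$ and $A=I$. We construct almost monotone mappings whose zeros can be found only at the cost of $n$ nested searches.

**DEFINITION 3.1.** *Let $0<\delta<1$. The class $\mathcal H_n(\delta)$ consists of the nonexpansive mappings $M:\mathbb R^n\to\mathbb R^n$ that have a zero in $B(0,1)$ and are η-accretive for some continuous η with*
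$$\eta(x,y)=-\eta(y,x),\qquad|\eta(x,y)-(x-y)|\le\delta|x-y|.\tag{3.1}$$

Here $\eta/(1-\delta)$ is a $K$-kernel with $K=(1+\delta)/(1-\delta)$. By Lemma 2.2, each such $M$ is $(I,\eta)$-accretive.

Let $k$ be a positive integer, put $\gamma=4^{-k}$, and suppose that
$$5n\gamma\le\delta,\qquad4k^n\gamma\le1,\qquad6\cdot2^n3^k\gamma\le\frac1{4n}.\tag{3.2}$$
These inequalities hold whenever $k/n^2$ exceeds a constant depending only on $\delta$. For $1\le j\le n$, put
$$h_j=\gamma^{3j-2},\qquad\theta_j=\gamma^{3j}.$$
Assign values in $[0,\gamma h_j]$ to the points of the lattice $h_j\mathbb Z^{j-1}$. Extend them multilinearly on each cell to a function $f_j$ on $\mathbb R^{j-1}$. Thus $f_1$ is a number, and $f_j$ is $\gamma$-Lipschitz in each variable.

For $x=(x',x_j)\in\mathbb R^{j-1}\times\mathbb R$, let
$$w_j(x)=x_j-f_j(x'),\qquad s_j(x)=\max\{-1,\min\{1,w_j(x)/\theta_j\}\}.$$
Starting from the zero mapping $M_0$ on $\mathbb R^0$, define
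$$M_j(x)=\big(\gamma(1-s_j(x)^2)M_{j-1}(x'),\ s_j(x)\big),\qquad M=\frac{\theta_n}5M_n.\tag{3.3}$$
The mapping $M_{j-1}$ is visible only in a thin layer around the graph of $f_j$.

**LEMMA 3.1.** *The mapping $M$ belongs to $\mathcal H_n(\delta)$ and satisfies $|M(x)|\le\theta_n$ everywhere. If $|M(x)|\le\gamma^{4n}$, then $|x_1-f_1|<\theta_1$.*

**PROOF.** Note that $\gamma<1/5$. Induction gives $|M_j|\le1$. The function $s_j$ is $2/\theta_j$-Lipschitz, and
$$|M_j(x)-M_j(y)|\le\gamma|M_{j-1}(x')-M_{j-1}(y')|+(1+2\gamma)|s_j(x)-s_j(y)|.$$
Hence $M_j$ is $5/\theta_j$-Lipschitz, by induction, and $M$ is nonexpansive. The point defined by $x_j=f_j(x_1,\dots,x_{j-1})$ for all $j$ is a zero of $M$ of norm at most $\sqrt n\gamma^2\le1$.

Put $g=\gamma|M_{j-1}(x')|$ and $s=s_j(x)$. Then
$$|M_j(x)|^2=g^2(1-s^2)^2+s^2\ge g^2+s^2(1-2g^2)\ge g^2.$$
If $|x_1-f_1|\ge\theta_1$, then $|M_1(x_1)|=1$, and so $|M(x)|\ge\theta_n\gamma^{n-1}/5>\gamma^{4n}$.

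It remains to construct η. Write $s=s_j(x)$, $t=s_j(y)$, $P=M_{j-1}(x')$ and $Q=M_{j-1}(y')$. Let $\eta_0=0$ and, with $e=\eta_{j-1}(x',y')$, define
$$\eta_j(x,y)=\Big(e,\ w_j(x)-w_j(y)+\frac\gamma2(s+t)\langle P+Q,e\rangle\Big).$$
This mapping is continuous and antisymmetric. From the identity
$$(1-s^2)P-(1-t^2)Q=\Big(1-\frac{s^2+t^2}2\Big)(P-Q)-\frac{s^2-t^2}2(P+Q)$$
we obtain
$$\langle M_j(x)-M_j(y),\eta_j(x,y)\rangle=\gamma\Big(1-\frac{s^2+t^2}2\Big)\langle P-Q,e\rangle+(s-t)\big(w_j(x)-w_j(y)\big).$$
The first term is nonnegative by induction. The second is nonnegative because $s_j$ is a nondecreasing function of $w_j$.

Finally, if $|e|\le2|x'-y'|$, the last coordinate of $\eta_j(x,y)-(x-y)$ has modulus at most $(\sqrt n+4)\gamma|x-y|\le5\sqrt n\,\gamma|x-y|$. Induction therefore gives
$$|\eta_j(x,y)-(x-y)|\le5\sqrt{nj}\,\gamma|x-y|\le\delta|x-y|.$$
Thus $\eta=\eta_n$ satisfies (3.1). ∎

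**THEOREM 3.1.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $n\ge1$ and $L\ge C_\delta n^3$. Suppose that an algorithm may evaluate $M$ and the resolvents $(I+\rho M)^{-1}$, $0<\rho\le1$, and that for every $M\in\mathcal H_n(\delta)$ it returns, with probability at least $1/2$, a point $x$ with $|M(x)|\le\varepsilon$. Then its worst-case number of evaluations is at least*
$$\Big\lfloor\frac L{8n}\Big\rfloor^n.$$

**PROOF.** Let $k=\lfloor L/(8n)\rfloor$, and choose $C_\delta$ so that (3.2) holds. Then $\varepsilon\le\gamma^{4n}$. Take all lattice values of $f_1,\dots,f_n$ independently and uniformly in their intervals.

A *$j$-query* at $x\in\mathbb R^j$ returns the restriction of $M_j$ to the cube $\{y:|y-x|_\infty\le\theta_j\}$. Since $|M|\le\theta_n$, an $n$-query at $x$ determines $M(x)$ and all the permitted resolvents at $x$. By Lemma 3.1, it suffices to prove the following statement for $j=n$.

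$(S_j)$ *An algorithm making fewer than $k^j$ $j$-queries outputs a number within $\theta_1$ of $f_1$ with probability at most $j/(4n)$.*

We first make the answers more informative. If $|w_j(x)|>3\theta_j$, we report the sign of $w_j(x)$. This determines the answer to the query: $w_j$ differs from $w_j(x)$ by at most $2\theta_j$ on the cube, so $M_j=(0,\pm1)$ there. Otherwise we report a *hit*. We then disclose $f_j$ at all lattice points within $|\cdot|_\infty$-distance $2h_j$ of $x'$, together with $M_{j-1}$ on the cube of radius $\theta_j$ about $x'$. This also determines the answer.

Call a hit at $x$ *fresh* if $|x'-y'|_\infty>3h_j$ for every earlier hit $y$. In that case no vertex of a cell containing $x'$ has been disclosed before. One of these vertices has weight at least $2^{-n}$ in $f_j(x')$. For a fixed $x$, therefore,
$$\Pr\{|w_j(x)|\le3\theta_j\}\le\frac{6\theta_j}{2^{-n}\gamma h_j}=6\cdot2^n\gamma=:p.\tag{3.4}$$
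We claim that, for any algorithm making at most $k^j$ $j$-queries,
$$\Pr\{\text{there are at least }k^{j-1}\text{ fresh hits}\}\le\frac1{4n}.\tag{3.5}$$

Fix the random choices of the algorithm and the functions $f_1,\dots,f_{j-1}$. For each word of length $k^j$ in the letters $+$, $-$, "hit", consider a fictitious run. In it the successive reports are the letters of the word, and each reported hit discloses the true values specified above.

The signs reported in this run carry no information about $f_j$. Given the past, the undisclosed lattice values thus remain independent and uniform. By (3.4), each reported fresh hit is a true hit with conditional probability at most $p$. Whether it is true is determined by the values disclosed with it. Hence the probability that the run contains $k^{j-1}$ reported fresh hits, and that the first $k^{j-1}$ of them are true, is at most $p^{k^{j-1}}$.

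The actual run coincides with the fictitious run of some word. Summing over the words bounds the probability in (3.5) by $(3^kp)^{k^{j-1}}$, which is at most $1/(4n)$ by (3.2).

To prove $(S_1)$, append the output as a final query. Success forces a hit, and the first hit is fresh, so (3.5) applies.

Now let $j>1$ and assume $(S_{j-1})$. We simulate an algorithm as in $(S_j)$, drawing $f_j$ ourselves. At each fresh hit $x$ we make a $(j-1)$-query at $x'$, except that we give up when the $k^{j-1}$-th fresh hit occurs. For any hit $y$, following a chain of earlier hits leads to a fresh hit $x$ with $|y'-x'|_\infty\le3h_jk^n$. By (3.2),
$$3h_jk^n+\theta_j\le4k^nh_j\le h_j/\gamma=\theta_{j-1}.$$
The required restriction of $M_{j-1}$ near $y'$ is therefore already known. The simulation makes fewer than $k^{j-1}$ queries and, by (3.5), gives up with probability at most $1/(4n)$. This proves $(S_j)$. ∎

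**REMARK 3.1.** By Markov's inequality, an algorithm that always succeeds needs at least half as many evaluations in expectation. The theorem gives the lower bound $\Omega(L^n)$ for problem (2.1) in two ways, both with $A=I$, $r=1-\delta$ and $\tau=1+\delta$. One may take $T=0$ and $\rho=1$, so that $G(z)=M(Rz)$. One may also use (3.3) as $T$, with zero set-valued part and a fixed $\rho<r/\tau$. Then $R=I$ and $G=\rho T$, so the bound persists when $A$ and the resolvent are known completely.

**REMARK 3.2.** The idea of hiding one binary search along a random curve, which must itself be found by binary search, comes from the $\Omega(\log^2N)$ bound of Etessami, Papadimitriou, Rubinstein and Yannakakis [11] for Tarski fixed points on an $N\times N$ grid. Construction (3.3) carries out such a nesting $n$ times, within an arbitrarily small angular distance of monotonicity.

## 4. THIN POINTS OF η-MONOTONE MAPPINGS

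In this section we prove the geometric facts behind the upper bound. Near each point, either the set on which $F$ is almost constant extends in $d+1$ directions, or the values of $F$ extend in $n-d$ directions. The points where the first alternative fails can be covered as economically as a $d$-dimensional set.

**DEFINITION 4.1.** *A subset of $\mathbb R^n$ is $(d,c)$-wide if its projection onto some $d$ coordinates contains a ball of radius $c$ in $\mathbb R^d$. For $d=0$ this means that the set is nonempty. For $F\in\mathcal M_K$, put*
$$S(F)=\{x:|x|\le1,\ |F(x)|\le1\}.$$

**LEMMA 4.1.** *There is $c_0=c_0(n,K)>0$ such that, whenever $F\in\mathcal M_K$, $F(0)=0$ and $0\le d<n$, either $S(F)$ is $(d+1,2c_0)$-wide or $F(S(F))$ is $(n-d,2c_0)$-wide.*

**PROOF.** Otherwise, for some $d$, there are mappings $F_i$ for which both alternatives fail with radius $1/i$. Put $V_i=(I+F_i)^{-1}$ and $U_i=I-V_i=F_iV_i$. By (2.3), these mappings are $\kappa$-Lipschitz, and they vanish at $0$. They therefore map $B(0,1/\kappa)$ into $S(F_i)$ and $F_i(S(F_i))$, respectively. Along a subsequence they converge uniformly on this ball to Lipschitz mappings $V$ and $U$ with $V+U=I$.

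By Rademacher's theorem, $V$ and $U$ are differentiable at an interior point $z_0$. Their derivatives add up to the identity, so
$$\operatorname{rank}V'(z_0)\ge d+1\quad\text{or}\quad\operatorname{rank}U'(z_0)\ge n-d.$$
Let $(W,W_i,e)$ be $(V,V_i,d+1)$ in the first case and $(U,U_i,n-d)$ in the second. There are a coordinate projection $\pi:\mathbb R^n\to\mathbb R^e$ and a linear map $E:\mathbb R^e\to\mathbb R^n$ with $\pi W'(z_0)E=I$.

For a sufficiently small fixed $s>0$ and all large $i$, the points $z_0+Ev$ with $|v|\le s$ lie in $B(0,1/\kappa)$, and
$$g_i(v)=\pi W_i(z_0+Ev)-\pi W(z_0)$$
satisfies $|g_i(v)-v|\le s/2$. If $|y|\le s/2$, Brouwer's theorem applied to $v\mapsto v-g_i(v)+y$ on $\{|v|\le s\}$ gives a solution of $g_i(v)=y$. Thus $W_i(B(0,1/\kappa))$ is $(e,s/2)$-wide for all large $i$, a contradiction. ∎

**DEFINITION 4.2.** *Fix $F\in\mathcal M_K$ and $0\le d<n$. For $a,b>0$, a point $p$ is $(a,b)$-thin if the set*
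$$E(p;a,b)=\{x:|x-p|\le a,\ |F(x)-F(p)|\le b\}$$
*is not $(d+1,2c_0a)$-wide.*

**THEOREM 4.1.** *Let $F\in\mathcal M_K$, $0\le d<n$, $0<a\le1$, $b>0$ and $H_1\ge1$. The $(a,b)$-thin points $p$ with $|p|\le H_1$ and $|F(p)|\le H_1b$ can be covered by $Ca^{-d}$ balls of radius $3a$, where $C$ depends only on $n$, $K$ and $H_1$.*

**PROOF.** Let $p_1,\dots,p_N$ be such points at mutual distances greater than $3a$. It suffices to prove $N\le Ca^{-d}$.

Put $E_i=E(p_i;a,b)$. Lemma 4.1, applied to $x\mapsto(F(p_i+ax)-F(p_i))/b$, shows that $F(E_i)$ is $(n-d,2c_0b)$-wide. By comparison of volumes, a ball of radius $2c_0b$ in $\mathbb R^{n-d}$ contains at least $(2c_0/a)^{n-d}$ points at mutual distances at least $ab$. We can thus select that many points of $E_i$ whose $F$-values are at least $ab$ apart.

Points selected from different sets $E_i$ are at least $a$ apart. By (2.3) with $t=1/b$, the images of all selected points under $I+F/b$ are at least $a/\kappa$ apart. These images lie in $B(0,2H_1+2)$. A second comparison of volumes gives $N(2c_0/a)^{n-d}\le C'a^{-n}$. ∎

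## 5. ALGORITHMS FOR VARIATIONAL INCLUSIONS

In this section we solve (2.1), first without η and then with it.

Fix $n$ and $K$, and put $H=\sqrt n+5\kappa$. For an integer $k\ge2$, let $\mathcal M_{K,k}$ consist of the $2^k$-Lipschitz members of $\mathcal M_K$. Call $x$ *acceptable* for $F$ if $|x|\le H$ and $|F(x)|\le H$.

We define procedures $\mathcal P_n,\dots,\mathcal P_0$, each of which returns an acceptable point or gives up. The procedure $\mathcal P_d$ searches a random slice of codimension $d$. It discards parts of the slice by means of approximate resolvents, which it obtains from $\mathcal P_{d+1}$.

Consider a cube with center $z$ contained in $B(z,a)$, where $a\le1$, and put $t_l=2^{-l}a$ for $l\ge0$. A point $x$ is an *$l$-witness* for this cube if
$$|x+t_lF(x)-z|\le a.$$
The witness is *low* if $t_l|F(x)|\le4\kappa a$, and *high* otherwise.

**ALGORITHM 5.1.** *Let $F\in\mathcal M_{K,k}$. The procedure $\mathcal P_n$ draws $x$ uniformly from $[-1,1]^n$ and returns it if it is acceptable. For $d<n$, the procedure $\mathcal P_d$ has two integer parameters $\Lambda,\nu$ and works as follows.*

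*Slice.* Choose $d$ coordinates uniformly at random and freeze them at independent uniform values in $[-1,1]$. Let $Y$ be the resulting slice of $[-1,1]^n$. For $i=0,\dots,k$ and $a=2^{-i}$, divide $Y$ into closed $(n-d)$-dimensional cubes of side $a/n$, called generation $i$. Test all cubes of generation $0$. For $i<k$, test all cubes of generation $i+1$ that lie in a retained cube of generation $i$. Give up if more than $\Lambda$ cubes have been retained, or if nothing remains to be tested.

*Test of a cube with center $z$ and side $a/n$.*

1. Evaluate $F(z)$. If $|F(z)|\le2$, stop and return $z$. If $|F(z)|>2^{k+1}$, discard the cube and end the test. Otherwise $z$ is a low $(k+1)$-witness; set $l_0=-1$ and $l_1=k+1$.
2. While $l_1-l_0>1$, probe the level $l=\lfloor(l_0+l_1)/2\rfloor$. If the probe yields a high witness, discard the cube and end the test. If it yields a low witness, set $l_1=l$. If it fails, set $l_0=l$.
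3. If $l_1=0$, stop and return the low $0$-witness. Otherwise retain the cube.

*Probe of the level $l$.* Put $t=t_l$ and $a'=a/(4H)$. Take an $a'$-net $\mathcal V$ of $B(0,9\kappa^2a)$ whose size depends only on $n$ and $K$. For each $v\in\mathcal V$, run $\mathcal P_{d+1}$ independently $\nu$ times on
$$F_v(w)=\frac{tF(z-v+2a'w)-v}{2a'}.$$
If some run returns a point $w$, the probe yields $x=z-v+2a'w$. Otherwise it fails.

These steps are consistent. Since $t\le1$, each $F_v$ belongs to $\mathcal M_{K,k}$. A point yielded by a probe is an $l$-witness, because
$$|x+tF(x)-z|=2a'|w+F_v(w)|\le4a'H=a.$$
A low $0$-witness satisfies $|F(x)|\le4\kappa$ and $|x|\le\sqrt n+1+4\kappa$, so it is acceptable.

**LEMMA 5.1.** *The parameters can be chosen, depending only on $n,K,k,d$, so that the following holds for $0\le d\le n$. On every $F\in\mathcal M_{K,k}$, the procedure $\mathcal P_d$ makes at most $C(k\log k)^{2(n-d)}$ evaluations. If $S(F)$ is $(d,c_0)$-wide, it returns an acceptable point with probability at least $\pi_d$. The constants $C$ and $\pi_d>0$ depend only on $n$, $K$ and $d$.*

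**PROOF.** The case $d=n$ is clear, since $S(F)$ then contains a ball of radius $c_0$. Let $d<n$ and assume the assertion for $d+1$. Constants below depend only on $n$ and $K$.

*Step 1. A cube that meets $S(F)$ is never discarded.* Let $y\in S(F)\cap B(z,a)$. Then $|F(z)|\le1+2^k\le2^{k+1}$. If $x$ is an $l$-witness and $t=t_l$, then
$$|x+tF(x)-y-tF(y)|\le a+a+t\le3a.$$
By (2.3), $t|F(x)|\le3\kappa a+t\le4\kappa a$. Hence every witness is low.

*Step 2. Retained cubes lie near thin points, unless a probe is unlucky.* Call a probe *unlucky* if it fails although some $S(F_v)$ is $(d+1,c_0)$-wide. Given the past, a probe is unlucky with probability at most $(1-\pi_{d+1})^\nu$.

Suppose that a cube is retained. Then for some $l\in\{0,\dots,k\}$ there is a low $(l+1)$-witness $x$, and the probe of level $l$ has failed. Put $t=t_l$ and $p=(I+tF)^{-1}(z)$. We have
$$t|F(x)|\le8\kappa a,\qquad|x+tF(x)-z|\le a+4\kappa a\le5\kappa a.$$
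Since $\kappa\ge2$, inequality (2.3) gives
$$|p-z|=t|F(p)|\le8\kappa a+5\kappa^2a\le9\kappa^2a.\tag{5.1}$$
Choose $v\in\mathcal V$ with $|v-tF(p)|\le a'$. Every $y\in E(p;a',a'/t)$ satisfies $|y-z+v|\le2a'$ and $|tF(y)-v|\le2a'$. Consequently,
$$\frac{E(p;a',a'/t)-z+v}{2a'}\subset S(F_v).$$
If $p$ is not $(a',a'/t)$-thin, then $S(F_v)$ is $(d+1,c_0)$-wide, and the probe was unlucky.

*Step 3. A random slice contains few cubes near thin points.* Fix $a=2^{-i}$ and $l$. A point $p$ satisfying (5.1) for some $z\in[-1,1]^n$ has $|p|\le H_1$ and $|F(p)|\le H_1a'/t_l$, where $H_1=36\kappa^2H$. Apply Theorem 4.1 to the pair $(a',a'/t_l)$ for each $l=0,\dots,k$, and enlarge the radii by $9\kappa^2a$.

We obtain at most $Cka^{-d}$ balls of radius at most $Ca$, independent of $Y$. Call a cube of generation $i$ *suspect* if its center lies in one of them. By Step 2, if no probe is unlucky, every retained cube is suspect.

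Each ball meets $Y$ with probability at most $Ca^d$, and contains at most $C$ centers of generation $i$. The expected number of suspect cubes in one generation is therefore at most $Ck$. Over all generations it is at most $C_1k^2$.

*Step 4. Choice of the parameters.* If $S(F)$ is $(d,c_0)$-wide, then $Y$ meets $S(F)$ with probability at least a constant $p_0>0$. Take $\Lambda=\lceil2C_1k^2/p_0\rceil$. By Markov's inequality, there are more than $\Lambda$ suspect cubes with probability at most $p_0/2$.

On any input, at most $(2n)^n+2^n\Lambda$ cubes are tested. Hence there are at most $Ck^2\log k$ probes. We can choose $\nu\le C\log k$ so that the probability that some probe is unlucky is at most $p_0/4$.

With probability at least $\pi_d=p_0/4$, then, $Y$ contains a point $y\in S(F)$ and at most $\Lambda$ cubes are retained. By Step 1, the procedure either returns a point earlier or reaches a cube of generation $k$ containing $y$. The center of this cube satisfies $|F(z)|\le1+2^k2^{-k}=2$ and is returned.

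Finally, the worst-case numbers $Q_d$ of evaluations satisfy $Q_n=1$ and $Q_d\le C(k\log k)^2Q_{d+1}$. ∎

**THEOREM 5.1.** *Fix the data in Assumption 2.1. There is a randomized algorithm, depending only on the data and $\varepsilon$, which for every problem satisfying that assumption almost surely finds $z$ with $|G(z)|\le\varepsilon$. It has access only to values of $G$, and its expected number of evaluations is at most*
$$C(L\log L)^{2n},$$
*where $C$ depends only on the data, including $n$.*

**PROOF.** Put $F(x)=HG(Dx)/\varepsilon$. By Lemma 2.3, $F\in\mathcal M_{K,k}$ for a known $K$ and a known integer $k$ with $2\le k\le CL$. The set $S(F)$ contains $z^*/D$, so it is $(0,c_0)$-wide. Repeat $\mathcal P_0$ independently until it returns a point $x$. Then $|G(Dx)|\le\varepsilon$, and by Lemma 5.1 the expected number of repetitions is at most $1/\pi_0$. ∎

**REMARK 5.1.** The earlier polylogarithmic bounds known to us use convexity or Minty's condition [5,9], contractivity in a given norm [6–8,12], or order and coordinatewise monotonicity [11,13]. Theorem 5.1 assumes none of these. For example, the rotation $F$ of the plane through $2\pi/3$ belongs to $\mathcal M_K$ with $K=2/\sqrt3$: take for $\xi(x,y)$ the vector $K(x-y)$ rotated through $\pi/6$. This mapping violates Minty's condition and is accretive for no norm. Every step $z\mapsto z-\alpha F(z)$ with $\alpha>0$ and $z\ne0$ moves away from its zero.

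We now turn to known kernels. The method is that of Chen, Li and Yannakakis [7] and Haslebacher, Lill, Schnider and Weber [8], who use Brouwer's theorem to find a point at which every possible answer excludes many candidates. The next lemma adapts their centerpoint theorems for $\ell_p$ norms to arbitrary $K$-kernels.

For a finite set $Y\subset\mathbb R^n$ and $h>0$, put
$$Y(x,u)=\{y\in Y:\langle u,\xi(x',y)\rangle\le0\text{ for some }x'\in B(x,h)\}.$$

**LEMMA 5.2.** *Let $\xi$ be a $K$-kernel, let $Y$ be finite and nonempty, and let $h>0$. There is $x$ such that $\#Y(x,u)\ge\#Y/(n+1)$ for every $u\in\mathbb R^n$.*

**PROOF.** Otherwise each $x$ has a vector $u(x)$ violating this inequality. Triangulate $\mathbb R^n$ by simplices of diameter at most $h$. Let $U$ be the continuous piecewise affine mapping that agrees with $u$ at the vertices.

If $x$ lies in a simplex with vertices $x_0,\dots,x_n$, some $y\in Y$ belongs to none of the sets $Y(x_i,u(x_i))$. Then $\langle U(x),\xi(x,y)\rangle>0$. In particular, $U$ never vanishes. If $|x|=R_0>\kappa\max_{y\in Y}|y|$, we also have
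$$\langle x,\xi(x,y)\rangle\ge|x-y|^2-K|y|\,|x-y|>0,$$
so $U(x)$ is not a negative multiple of $x$. Thus $-R_0U/|U|$ is a continuous self-map of $B(0,R_0)$ without a fixed point, which is impossible. ∎

**THEOREM 5.2.**

(1) *Let a $K$-kernel $\xi$ be given. There is a deterministic algorithm which, for every nonexpansive $F\in\mathcal M(\xi)$ with a zero in $B(0,1)$, finds $x$ with $|F(x)|\le\varepsilon$ after at most*
$$1+n(n+1)\ln(288\kappa^3/\varepsilon^2)$$
*evaluations of $F$.*

(2) *Under Assumption 2.1, if η and $R$ are given in advance, a point with $|G(z)|\le\varepsilon$ can be found deterministically with at most $CL$ evaluations of $G$, where $C$ depends only on the data.*

**PROOF.** Put $\lambda=\varepsilon/(4\kappa)$, $h=\lambda\varepsilon/(12\kappa)$ and $F_\lambda=F+\lambda I$. By Lemma 2.2 with $t=1/\lambda$, the mapping $F_\lambda$ has a zero $x_\lambda$, and $|x_\lambda|\le1+\kappa\le2\kappa$. Start with an $h$-net $Y$ of $B(0,2\kappa)$ having at most $(6\kappa/h)^n=(288\kappa^3/\varepsilon^2)^n$ points. It contains a point $y_*$ with $|y_*-x_\lambda|\le h$, and hence $|F_\lambda(y_*)|\le2h$.

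At each step, evaluate $F$ at a point $x$ given by Lemma 5.2. Stop if $|F(x)|\le\varepsilon$. Otherwise delete $Y(x,F_\lambda(x))$ from $Y$.

Suppose that $y_*\in Y(x,F_\lambda(x))$, with corresponding point $x'$. Since $|F_\lambda(x')-F_\lambda(x)|\le2h$,
$$\lambda|x'-y_*|^2\le\langle F_\lambda(x')-F_\lambda(y_*),\xi(x',y_*)\rangle\le4Kh|x'-y_*|.$$
It follows that
$$|F(x)|\le|x-x_\lambda|+\lambda|x_\lambda|\le2h+\frac{4Kh}\lambda+2\kappa\lambda\le\varepsilon.$$
Thus $y_*$ is never deleted. Each unsuccessful step multiplies $\#Y$ by at most $n/(n+1)$, which proves (1).

For (2), the kernel of Lemma 2.3 is known, and so is a Euclidean Lipschitz constant $\Gamma$ of $G$. Apply (1) to $x\mapsto G(Dx)/(D\Gamma)$, with the rescaled kernel and accuracy $\min\{1/4,\varepsilon/(D\Gamma)\}$. ∎

**REMARK 5.2.** Fix $\delta\in(0,1)$, and let $L=Cn^3$ with $C\ge\max\{8,C_\delta\}$. An equation in $\mathcal H_n(\delta)$ can be solved with $O(n^5)$ evaluations if any one of its kernels satisfying (3.1) is supplied. If none is supplied, Theorem 3.1 shows that at least $n^{2n}$ evaluations are needed. In particular, the polynomial bounds of cutting-plane methods do not extend to any fixed angular relaxation of monotonicity, even with exact evaluations.

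**REMARK 5.3.** The constant $c_0$, and hence the constant in Theorem 5.1, comes from a compactness argument and is not explicit. Theorem 5.2 gives no bound on the work needed to find its evaluation points. We leave open the exact exponent between $n$ and $2n$ for unknown η, and whether a deterministic algorithm can achieve a polylogarithmic bound without η.
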